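# Complex Basis Pursuit is Exactly Solvable in All Dimensions If and Only If the Hardware Computes All Real Polynomial Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boche, Fono and Kutyniok asked how powerful a real number processor must be to solve finite-dimensional inverse problems. They stated solvability results on Blum–Shub–Smale (BSS) machines for real data and for modified complex problems. We answer the question for the unmodified problems, on BSS machines with an arbitrary set of additional operations. As in their work, the program may depend on the dimensions.

Real basis pursuit with at least two measurements is exactly solvable if and only if square roots are computable. This corrects their theorem. Complex basis pursuit, lasso and square root lasso are each exactly solvable in all dimensions if and only if the real roots of polynomials of every degree are computable. The reason is a universality property of Fourier sampling. For $n\ge4$, BSS operations and one exact reconstruction from the first $n+1$ Fourier coefficients of a signal of length $2n$ yield any prescribed real root of any nonzero real polynomial of degree at most $n-2$.

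If the additional operations are root extractions, then degree $2^{\Theta(m)}$ is necessary and sufficient for the complex problems with $m$ measurements. When each extraction is charged its degree, the optimal running time at bounded undersampling ratio is $2^{\Theta(m)}$.

## 1 Introduction

Reconstructing a signal from incomplete linear measurements is a basic task in imaging. The reconstruction is commonly defined as the minimizer of an $\ell_1$-regularized problem, and is computed by an iterative method or a trained neural network. Any guarantee for such a method presupposes that the hardware can compute the minimizer.

On digital hardware this fails in general [BFK23]. Boche, Fono and Kutyniok [BFK25] therefore turned to machines that calculate with exact real numbers, and asked which capabilities make inverse problems solvable. Their results leave out the unmodified complex problems, which are the ones that arise from Fourier measurements. We give necessary and sufficient conditions in both the real and the complex case.

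### 1.1 Algorithmic Solvability

An algorithm can deliver a minimizer in three ways. It can output the coordinates, it can describe them implicitly through a root of a polynomial, or it can approximate them to a requested accuracy. The definition of solvability in [BFK25] requires the first, and we adopt it. The other two turn out to be available on every BSS machine. The first depends on the operations that the hardware provides.

### 1.2 Analog Computing Platforms

The BSS model [BSS89] provides arithmetic and comparisons. An analog device might also evaluate a square root, an exponential or an activation function. We call such operations *gates* and put no restriction on them. They need not be algebraic or continuous. Our characterizations thus apply to every device that can be modeled as a BSS machine with gates.

### 1.3 Related Work

The closest work is [BFK25], whose statements we cite by their arXiv numbers. It states BSS solvability for real basis pursuit (Theorem 5.2) and real lasso (Theorem 5.5). For complex data it replaces the $\ell_1$ norm by a polyhedral norm (Theorems 5.9 and 5.11) or by a polynomial (Theorem 5.13), without bounding the resulting change of the minimizer. Barriers for inexact input are proved in [BHV21, CAH22]. Our inputs are exact.

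Galois theory has long been used to rule out exact algorithms. Bajaj [Baj88] showed that the planar Fermat–Weber problem, a special complex $\ell_1$ problem, is not solvable by radicals. Nie and Ranestad [NR09] computed algebraic degrees of generic optimization problems. Lower bounds for root extractions of bounded degree appear in [BDEG14] and are systematized by Duff [Duf25]. Our appendices use this method. It shows that particular operations are insufficient. To characterize the sufficient ones, we show that a solver can itself compute every semialgebraic function.

Universality theorems in this spirit are known for nonconvex problems such as planar linkages [KM02] and nonnegative matrix factorization [Shi16]. Here the problem is convex, the matrix is a fixed partial Fourier matrix, and only the measurements vary. Our construction uses two classical ideas: dual certificates for $\ell_1$ minimization, as in [CRT06], and Blaschke products as extremal functions [Dur70, Ch. 8].

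### 1.4 Results and Impact

For $m$ measurements and $N$ unknowns, Theorems 4.3 and 4.9 give the following classification.

| Problem | Necessary and sufficient beyond BSS operations |
|---|---|
| Real lasso | nothing, as stated in [BFK25] |
| Real basis pursuit or square root lasso, any fixed $2\le m<N$ | square roots |
| Complex basis pursuit, lasso or square root lasso, all $m<N$ | real roots of polynomials of every degree |

The second row shows that Theorem 5.2 of [BFK25] does not hold as stated. A single square root repairs it.

The third row is our main result. Its sufficiency part follows from standard real algebraic geometry. The new part is necessity, which already holds for the partial Fourier matrices with a fixed regularization parameter (Theorem 4.8). Hardware that solves these instances exactly can solve every semialgebraic problem exactly.

We also determine the required root degree and, for $N=O(m)$, the running time, up to constants in the exponent (Theorem 4.12). The lower bounds are unconditional. Finally, no finite set of semialgebraic gates suffices in all dimensions, even together with the usual activation functions, although one suitably constructed continuous activation function does (Theorem 5.1).

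### 1.5 Outline

Section 2 introduces the computing model and Section 3 the reconstruction maps. Section 4 contains the main results. Section 5 applies them to neural networks, and Section 6 discusses their scope. Two proofs are deferred to the appendices.

## 2 Real Number Computing

### 2.1 Blum–Shub–Smale Machines

A BSS machine is a finite program with finitely many real constants. It stores real numbers, applies $+,-,\times,\div$, and branches on signs, at unit cost. Complex numbers are stored as pairs of reals.

**Definition 2.1.** A *gate* is a real-valued function on a subset of some $\mathbb R^k$. Given a set $\mathcal G$ of gates, a *$\mathcal G$-machine* is a BSS machine whose program may also evaluate finitely many members of $\mathcal G$ on their domains. The functions computed by such machines are *$\mathcal G$-computable*.

Every number in a computation lies in the field generated by the constants, the inputs and the gate values obtained so far.

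**Definition 2.2.** The *root gate* $\mathrm{root}_d$ takes the coefficients of a nonzero $f\in\mathbb R[T]$ of degree at most $d$ and an index $j$. It returns the $j$-th smallest of the distinct real zeros of $f$, if there is one. A call is charged $d$ steps, which accounts for reading its arguments.

### 2.2 Semialgebraic Sets

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. By the Tarski–Seidenberg theorem, these are the sets defined by first-order formulas over the ordered field $\mathbb R$. Membership in a fixed such set is therefore decidable by a BSS machine.

**Definition 2.3.** A *univariate representation* of degree at most $D$ of a point $v\in\mathbb R^k$ consists of polynomials $f\ne0,g_0,\dots,g_k\in\mathbb R[T]$ of degree at most $D$ and the index of a real zero $t$ of $f$, such that $g_0(t)\neq0$ and $v_j=g_j(t)/g_0(t)$ for all $j$.

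One call of $\mathrm{root}_D$ turns such a representation into coordinates. We use the following results from [BPR06, Ch. 10–14]. Part (ii) is a special case of the global optimization algorithm given there.

**Theorem 2.4.** *BSS machines without gates can perform the following tasks.*

*(i) For a fixed semialgebraic set $Z$ and given $a$, decide whether some $v$ satisfies $(a,v)\in Z$. If so, compute a univariate representation of one such $v$, of degree bounded in terms of $Z$.*

*(ii) Given polynomials $Q,F$ of degree at most $8$ in $k$ variables, decide whether $F$ attains a minimum on $\{Q=0\}$. If so, compute a univariate representation of a minimizer. The degree and the number of steps are $2^{O(k)}$.*

*(iii) Compare numbers given by univariate representations of degree at most $D$, with each other or with given reals, in $D^{O(1)}$ steps.*

## 3 Inverse Problems on BSS Machines

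### 3.1 Inverse Problems

Let $A\in\mathbb C^{m\times N}$, $m<N$, be a sampling operator with columns $a_j$, and let $y\in\mathbb C^m$ be the measurements. For $\varepsilon,\lambda>0$, basis pursuit, lasso and square root lasso are

$$\operatorname*{arg\,min}_{x\in\mathbb C^N}\ \|x\|_1\quad\text{subject to}\quad\|Ax-y\|_2\le\varepsilon,\tag{bp}$$

$$\operatorname*{arg\,min}_{x\in\mathbb C^N}\ \lambda\|x\|_1+\|Ax-y\|_2^2,\tag{la}$$

$$\operatorname*{arg\,min}_{x\in\mathbb C^N}\ \lambda\|x\|_1+\|Ax-y\|_2.\tag{sla}$$

Our central example consists of the first $n+1$ rows of the discrete Fourier transform of length $2n$:

$$F_n=\big(e^{-2\pi i\,lj/(2n)}\big)_{0\le l\le n,\ 0\le j<2n}.$$

### 3.2 Problem Setting

Let $P\in\{\mathrm{bp},\mathrm{la},\mathrm{sla}\}$ and let $\mu$ denote its parameter $\varepsilon$ or $\lambda$. Following [BFK25], the map $\Xi_{P,m,N}$ sends $(A,y,\mu)$ to the set of minimizers. Its version with real data and real unknowns is $\Xi^{\mathbb R}_{P,m,N}$. When $A$ and $\mu$ are fixed and only $y$ is input, we write $\Xi_{P,A,\mu}$.

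**Definition 3.1.** A *solver* for a multi-valued map $\Xi$ is a function that assigns an element of $\Xi(a)$ to every $a$ with $\Xi(a)\ne\emptyset$. The map is *$\mathcal G$-solvable* if it has a $\mathcal G$-computable solver.

For the operator $F_n$, we call every $\mu>0$ *admissible* for (bp) and (la), and every $\lambda\in(0,1)$ admissible for (sla). Some restriction is needed for (sla), since its minimizer is zero for all $y$ when $\lambda$ is large. We write $\circ$ for the entrywise product and $\mathbf 1$ for the all-ones vector.

## 4 Computability of the Reconstruction Map

Both cases use the following standard observation.

**Lemma 4.1.** *Let $x$ be a minimizer with smallest support of one of the three problems, real or complex. Then the vectors $x_ja_j$ with $x_j\neq0$ are linearly independent over $\mathbb R$.*

*Proof.* Suppose $\sum_j\beta_jx_ja_j=0$ with a real $\beta\ne0$ supported in the support of $x$. The vectors $x(s)=(\mathbf 1+s\beta)\circ x$ satisfy $Ax(s)=Ax$. On the interval where $\mathbf 1+s\beta\ge0$, the function $\|x(s)\|_1$ is affine. It is minimal at the interior point $0$, hence constant. A finite endpoint of this interval gives a minimizer with smaller support. ∎

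### 4.1 Real Case

The next lemma rests on the familiar closed form of a lasso solution with known signs; see [Tib13].

**Lemma 4.2.** *A BSS machine solves real lasso without gates. It solves real basis pursuit and real square root lasso with at most one square root.*

*Proof.* The machine first tests whether $0$ is a minimizer. Suppose it is not. Let $x$ be a minimizer with smallest support $S$, and let $\sigma\in\{\pm1\}^S$ be its signs. By Lemma 4.1, $G=A_S^TA_S$ is invertible. Put

$$x^0=G^{-1}A_S^Ty,\qquad v=G^{-1}\sigma,\qquad\kappa=\sigma^Tv>0,\qquad\eta=\|A_Sx^0-y\|_2^2.$$

For $u\in\mathbb R^S$ we have $\|A_Su-y\|_2^2=\eta+(u-x^0)^TG(u-x^0)$, and $\|u\|_1=\sigma^Tu$ near $x_S$. Local optimality gives $x_S=x^0-\tau v$, where $\tau\ge0$ is determined as follows.

- For (la), stationarity gives $\tau=\lambda/2$.
- For (bp), a linear function is minimized over an ellipsoid, possibly a single point. Thus $\tau^2=(\varepsilon^2-\eta)/\kappa$.
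- For (sla), either $Ax=y$ and $\tau=0$, or stationarity gives $\tau=\lambda\|Ax-y\|_2$ and hence $(1-\lambda^2\kappa)\tau^2=\lambda^2\eta$.

In the last alternative $\lambda^2\kappa\ne1$. Otherwise $\eta=0$, and $\lambda\sigma^Tu+\|A_Su-y\|_2$ is constant on the ray $u=x^0-sv$, $s\ge\tau$. Since $\sigma^Tu\to-\infty$ on this ray, some coordinate reaches zero. The first such point would be a minimizer with smaller support.

The machine runs through all $(S,\sigma)$ and computes the candidates $(x^0,v,\tau^2)$ whenever they are defined. Whether a candidate describes a minimizer is a first-order condition, so it is decided without computing $\tau$. For the first successful candidate the machine computes $\tau$, which takes one square root for (bp) and (sla). ∎

**Theorem 4.3.** *Let $2\le m<N$ and let $\mathcal G$ be any set of gates. Then $\Xi^{\mathbb R}_{\mathrm{la},m,N}$ is $\mathcal G$-solvable. Each of $\Xi^{\mathbb R}_{\mathrm{bp},m,N}$ and $\Xi^{\mathbb R}_{\mathrm{sla},m,N}$ is $\mathcal G$-solvable if and only if the square root on $(0,\infty)$ is $\mathcal G$-computable.*

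*Proof.* Lemma 4.2 gives sufficiency. For necessity it is enough, by taking reciprocals, to compute $\sqrt s$ for $s>1$. Let $A$ have $A_{11}=1$ and all other entries zero.

For (bp), take $\varepsilon=(s+1)/2$ and $y=(s+1,(s-1)/2,0,\dots,0)$. The constraint reads $|x_1-s-1|\le\sqrt s$, so the minimizer has $x_1=s+1-\sqrt s$.

For (sla), take $\lambda=(s-1)/(s+1)$ and $y=(s,1,0,\dots,0)$. The strictly convex function $\lambda|x_1|+\sqrt{(x_1-s)^2+1}$ is stationary at $x_1=s-(s-1)/(2\sqrt s)>0$.

In both cases $\sqrt s$ is a rational function of $s$ and $x_1$. ∎

**Remark 4.4.** A machine without gates cannot compute square roots. If $s>0$ is transcendental over the field $K$ generated by its constants, then $\sqrt s\notin K(s)$. Hence [BFK25, Theorem 5.2] fails under the definition of solvability used there. Its proof treats the output of the global optimization algorithm as a vector, whereas that output is a univariate representation.

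The obstruction also occurs for a fixed operator of full rank. For $A=(I_2\mid0)$, $\varepsilon=1$ and $y=(2,s)$ with $|s|<1/2$, the unique minimizer is $(2-\sqrt{1-s^2},0,0)$. This example applies equally to [BFK25, Theorem 5.9].

### 4.2 Complex Case

We now show how to recover roots of polynomials from minimizers. The first lemma is a form of the dual certificate argument.

**Lemma 4.5.** *Suppose all entries of $u=A^*\zeta$ have modulus one. Put $\tau=\varepsilon/\|\zeta\|_2$ for (bp), $\tau=\lambda/2$ for (la), and $\tau=0$ for (sla). For (sla), assume also $\lambda\|\zeta\|_2<1$. If*

$$y=A(\nu\circ u)+\tau\zeta\qquad\text{with }\nu\in\mathbb R^N_{\ge0},$$

*then the minimizers are exactly the vectors $\nu'\circ u$ with $\nu'\in\mathbb R^N_{\ge0}$ and $A(\nu'\circ u)=A(\nu\circ u)$.*

*Proof.* For any $x$, with residual $r=y-Ax$,

$$\|x\|_1\ge\operatorname{Re}(u^*x)=\operatorname{Re}(\zeta^*y)-\operatorname{Re}(\zeta^*r).$$

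Equality holds exactly when $x=\nu'\circ u$ with $\nu'\ge0$. Thus each objective is bounded below by a function of $r$. Up to an additive constant, these functions are

$$-\operatorname{Re}(\zeta^*r)\ \text{ on }\|r\|_2\le\varepsilon,\qquad\|r\|_2^2-\lambda\operatorname{Re}(\zeta^*r),\qquad\|r\|_2-\lambda\operatorname{Re}(\zeta^*r).$$

Each has the unique minimizer $r=\tau\zeta$. The vector $\nu\circ u$ attains equality and has this residual. Hence the minimizers are exactly the vectors with these two properties. ∎

Next we reduce root finding to polynomials close to the polynomial $T$. Let $\mathbb R[T]_{\le d}$ denote the space of real polynomials of degree at most $d$.

**Lemma 4.6.** *Let $U\subset\mathbb R[T]_{\le d}$ be a neighborhood of $T$ such that every $p\in U$ has exactly one zero $t(p)$ in $[-1,1]$. Then a BSS machine computes $\mathrm{root}_d$ with one evaluation of $p\mapsto t(p)$.*

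*Proof.* We may assume that $U$ is a cube centered at $T$. Let $\alpha$ be the requested zero of $f$. After dividing $f$ by $\gcd(f,f')$, this zero is simple. By Theorem 2.4(iii) and bisection, the machine finds numbers $r_j$ with $|r_j-\alpha|\le4^{-j}$ for $j=1,2,\dots$. For large $j$ we have $f'(r_j)\ne0$, and

$$p_j(T)=\frac{2^jf(r_j+2^{-j}T)}{f'(r_j)}$$

has linear coefficient $1$ and all other coefficients $O(2^{-j})$. The machine stops at the first $j$ for which $p_j$ is defined and lies in $U$. The number $2^j(\alpha-r_j)$ is a zero of $p_j$ in $[-1,1]$. Therefore $\alpha=r_j+2^{-j}t(p_j)$. ∎

The next lemma is the core of the paper. We construct a curve of dual certificates for $F_n$, parametrized by $t$. For suitable measurements, the certificate with parameter $t$ is optimal when $t$ solves a polynomial equation that depends linearly on the measurements. We then use linear algebra to make that polynomial divisible by $p$.

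**Lemma 4.7.** *Let $n\ge4$ and $d=n-2$. Fix $P$ and an admissible $\mu$. There is a neighborhood $U$ as in Lemma 4.6 with the following property. From $p\in U$, a BSS machine computes $y\in\mathbb C^{n+1}$ with $\Xi_{P,F_n,\mu}(y)\neq\emptyset$. From $p$ and any $x\in\Xi_{P,F_n,\mu}(y)$, a BSS machine computes $t(p)$.*

*Proof.* By Rouché's theorem, every $p$ sufficiently close to $T$ has exactly one complex zero $t(p)$ in the disc $|T|\le5$, counted with multiplicity. This zero is real, and $t(p)\to0$ as $p\to T$. We shrink $U$ finitely many times below.

Let $N=2n$ and $w_j=e^{i\theta_j}$ with $\theta_j=(2j+1)\pi/N$, for $0\le j<N$. Then

$$w_j^n=\pm i,\qquad\overline{w_j}=w_{N-1-j}.$$

The matrix $B=(w_j^{-l})_{0\le l\le n,\,0\le j<N}$ equals $\Lambda F_n$, where $\Lambda=\operatorname{diag}(w_0^{-l})$ is unitary. The data $(B,y)$ and $(F_n,\Lambda^*y)$ have the same minimizers. We store $w_0$ as a constant and work with $B$. Note that $BB^*=NI$. The standard basis of $\mathbb R^{n+1}$ is denoted by $e_0,\dots,e_n$.

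*Step 1: A curve of certificates.* Define $z\in\mathbb R[T]^{n+1}$ by

$$z_0=-T,\qquad z_l=T^{l-1}-T^{l+1}\quad(1\le l\le n-1),\qquad z_n=T^{n-1}.$$

For real $t$, the vector $q(t)=B^*z(t)$ has the entries

$$q_j(t)=(w_j-t)\sum_{l=0}^{n-1}(tw_j)^l=(1-t^nw_j^n)\,\frac{w_j-t}{1-tw_j}.$$

The last fraction has modulus one, and $w_j^n=\pm i$. Hence

$$|q_j(t)|^2=1+t^{2n}\qquad\text{for all }j.\tag{4.1}$$

Differentiation gives $\operatorname{Re}\big(\overline{q_j'(t)}\,q_j(t)\big)=nt^{2n-1}$. Consequently the polynomial vector

$$h=(1+T^{2n})\,z'-nT^{2n-1}z$$

satisfies

$$\operatorname{Re}\big(\overline{(B^*h(t))_j}\;q_j(t)\big)=0\qquad\text{for all }j.\tag{4.2}$$

Moreover, $z(0)=e_1$ and $h(0)=e_2-e_0$.

*Step 2: The measurements certified by $z(t)$.* Let $W=\{\nu\in\mathbb R^N:\nu_j=\nu_{N-1-j}\text{ for all }j\}$, a space of dimension $n$. Define

$$M_t:W\to\mathbb R^{n+1},\qquad M_t\nu=B(\nu\circ q(t)).$$

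The values are real because the terms with indices $j$ and $N-1-j$ are conjugate. Since $q_j(0)=w_j$,

$$(M_0\nu)_l=2\sum_{j=0}^{n-1}\nu_j\cos\big((l-1)\theta_j\big).$$

Up to the factor $2$, the rows $l=1,\dots,n$ evaluate the Chebyshev polynomials of degrees $0,\dots,n-1$ at the $n$ distinct points $\cos\theta_j$. Thus $M_0$ is injective, and so is $M_t$ for small $t$.

By (4.2), the range of $M_t$ is orthogonal to $h(t)$. For small $t$ we have $h(t)\ne0$, so the range equals $h(t)^\perp$ by dimension. The vector $(M_t^TM_t)^{-1}M_t^Tb$ depends continuously on $(t,b)$. At $(0,e_1)$ it equals $\mathbf 1/N$, because $M_0\mathbf 1=BB^*e_1=Ne_1$. Therefore, for all real $(t,b)$ close to $(0,e_1)$,

$$h(t)^Tb=0\quad\Longrightarrow\quad b=M_t\nu\ \text{ for some }\nu\in W\text{ with all }\nu_j>\tfrac1{2N}.\tag{4.3}$$

*Step 3: Encoding $p$.* For $0\le l\le d$, the polynomial $z_l$ has the leading term $-T^{l+1}$. Hence $h_l$ has the leading term $(n-l-1)T^{2n+l}$, which is nonzero since $l\le n-2$. Consider the equation

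$$b_0h_0+h_1+\sum_{l=2}^db_lh_l=p\,g\tag{4.4}$$

in the unknowns $b_0,b_2,\dots,b_d\in\mathbb R$ and $g\in\mathbb R[T]_{\le2n}$. Comparing coefficients gives $2n+d+1$ linear equations in $2n+d+1$ unknowns.

This system is nonsingular at $p=T$. Indeed, suppose $b_0h_0+\sum_{l=2}^db_lh_l=Tg$. The right side has degree at most $2n+1$, which forces $b_d=\dots=b_2=0$ in turn. Evaluation at $0$ gives $b_0=0$, and then $g=0$.

Since $h_1(0)=0$, the solution of (4.4) at $p=T$ is $b_0=b_2=\dots=b_d=0$ and $g=h_1/T$. For $p$ near $T$, Gaussian elimination therefore yields a vector

$$b(p)=(b_0,1,b_2,\dots,b_d,0,0)\in\mathbb R^{n+1}$$

with $b(p)\to e_1$ as $p\to T$. Put $t=t(p)$. Evaluating (4.4) at $t$ gives $h(t)^Tb(p)=0$. If $U$ is small enough, (4.3) applies and gives $b(p)=M_t\nu$.

*Step 4: The minimizers.* Put $s=\sqrt{1+t^{2n}}$, $\zeta=z(t)/s$ and $u=B^*\zeta=q(t)/s$. These quantities occur only in the analysis. By (4.1), all entries of $u$ have modulus one. From $BB^*=NI$ we get $\|\zeta\|_2=1$ and $Bu=N\zeta$. Thus the number $\tau$ in Lemma 4.5 is the constant $\varepsilon$, $\lambda/2$ or $0$, and the extra hypothesis for (sla) holds.

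The machine chooses the measurements

$$y=(2\tau+1)\,b(p).$$

Then $y=B(\hat\nu\circ u)+\tau\zeta$ with $\hat\nu=(2\tau+1)s\,\nu-(\tau/N)\mathbf 1\in W$. All entries of $\hat\nu$ are positive by (4.3). By Lemma 4.5, minimizers exist, and each has the form $x=\nu'\circ u$ with $\nu'\ge0$ and $B(\nu'\circ u)=B(\hat\nu\circ u)$.

Taking real parts in the last equation gives $M_t\nu''=M_t\hat\nu$, where $\nu''_j=(\nu'_j+\nu'_{N-1-j})/2$. Injectivity implies $\nu''=\hat\nu$. Since $u_{N-1}=\overline{u_0}$, every minimizer satisfies

$$\xi:=x_0+\overline{x_{N-1}}=2\hat\nu_0u_0\ne0.$$

*Step 5: Decoding.* From $\xi$ the machine computes the real polynomial

$$E(T)=\sum_{l=0}^n\operatorname{Im}\big(\bar\xi\,w_0^l\big)\,z_l(T).$$

It satisfies $E(t)=\operatorname{Im}(\bar\xi\,q_0(t))=0$. Each power of $T$ occurs in at most two of the $z_l$, so every coefficient of $E$ has modulus at most $2|\xi|$.

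The degree of $E$ is at most $n$, and the coefficient of $T^n$ is $-\operatorname{Im}(\bar\xi w_0^{n-1})$. As $t\to0$ we have $\xi/|\xi|=u_0\to w_0$, and

$$\operatorname{Im}(w_0^{n-2})=\cos(\pi/n)>\tfrac12.$$

For small $U$, the leading coefficient therefore has modulus at least $|\xi|/2$. By Cauchy's bound, all complex zeros of $E$ lie in $|T|\le5$. In this disc $p$ has only the simple zero $t$. Hence the monic greatest common divisor of $p$ and $E$ is $T-t$. Euclid's algorithm computes it with field operations and zero tests. ∎

Lemmas 4.6 and 4.7 together give the universality theorem.

**Theorem 4.8.** *Let $n\ge4$, let $P\in\{\mathrm{bp},\mathrm{la},\mathrm{sla}\}$, and let $\mu$ be admissible. There is a BSS machine that computes $\mathrm{root}_{n-2}$ with one call to an arbitrary solver for $\Xi_{P,F_n,\mu}$.*

We can now characterize the hardware on which the complex problems are solvable.

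**Theorem 4.9.** *Let $\mathcal G$ be any set of gates and let $P\in\{\mathrm{bp},\mathrm{la},\mathrm{sla}\}$. The following are equivalent.*

*(a) $\Xi_{P,m,N}$ is $\mathcal G$-solvable for all $m<N$.*

*(b) For infinitely many $n$, there is an admissible $\mu$ such that $\Xi_{P,F_n,\mu}$ is $\mathcal G$-solvable.*

*(c) $\mathrm{root}_d$ is $\mathcal G$-computable for every $d$.*

*(d) Every multi-valued map with semialgebraic graph is $\mathcal G$-solvable.*

*Proof.* For (a)⇒(b), store $F_n$ and $\mu$ as constants. Theorem 4.8 with $n\ge\max\{4,d+2\}$ gives (b)⇒(c). Theorem 2.4(i), followed by one root extraction, gives (c)⇒(d). Finally, being a minimizer is a first-order condition on the real and imaginary parts of $(A,y,\mu,x)$. So $\Xi_{P,m,N}$ has a semialgebraic graph, and (d)⇒(a). ∎

**Remark 4.10.** Condition (d) covers total variation and nuclear norm regularization, semidefinite programming, and nonconvex $\ell_0$ minimization. None of these needs an operation beyond those that Fourier basis pursuit already requires.

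**Remark 4.11.** Theorem 4.8 uses $m=d+3$ measurements for degree $d$. This is optimal up to a constant factor: any one-call reduction that works with every solver for a fixed $A\in\mathbb C^{m\times N}$ and a fixed $\mu$ has $2m\ge\lfloor d/2\rfloor$.

To see this, let $k_0\subset\mathbb R$ be the field generated by the machine constants, $\mu$, and the real and imaginary parts of $A$. Take a monic $f$ of degree $d$ with a real zero $\alpha$, whose other $d$ coefficients are algebraically independent over $k_0$. Let $K$ be generated over $k_0$ by these coefficients. The query $y$ consists of $2m$ elements of $K$. Let $K_0$ be the algebraic closure of $k_0(y)$ in $K$.

By Tarski's transfer principle, the solver may return an $x$ that is algebraic over $K_0$. Since $K/K_0$ is regular, the subextension $K(\alpha)/K$ of $K(x)/K$ comes by base change from an extension of $K_0$. Buhler and Reichstein [BR97] proved that such a descent of the general extension of degree $d$ requires $\operatorname{trdeg}_{k_0}K_0\ge\lfloor d/2\rfloor$. This transcendence degree is at most $2m$.

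It remains to quantify the resources needed in a given dimension when the operator is part of the input. The proof is in Appendix A.

**Theorem 4.12.** *Let $P\in\{\mathrm{bp},\mathrm{la},\mathrm{sla}\}$ and $1\le m<N$.*

*(a) In $(2N/m)^{O(m)}$ steps, a BSS machine decides whether $\Xi_{P,m,N}(A,y,\mu)$ is nonempty and, if so, computes a univariate representation of degree $2^{O(m)}$ of a minimizer $x$. One root gate of that degree then yields $x$ within the same time bound. Without gates, $2^{O(m)}\log(2+\|x\|_2/\delta)$ further steps yield the support of $x$ and a vector within distance $\delta$ of $x$, for any input $\delta>0$.*

*(b) Suppose $k=\min\{m-1,\lfloor(N-1)/2\rfloor\}\ge2$. Every machine that solves $\Xi_{P,m,N}$, and whose gates are root gates, calls a gate of degree at least $\binom{2k}{k}$ on some input.*

Since $k\ge\lfloor m/2\rfloor$, the least sufficient degree is $2^{\Theta(m)}$, uniformly in $N>m$. For $N=O(m)$, the optimal worst-case running time with root gates is also $2^{\Theta(m)}$.

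**Remark 4.13.** Part (a) applies known algorithms; see also Renegar [Ren92] on approximating solutions of real algebraic formulas. It supplies the bound on the distance to a true minimizer that [BFK25, Theorem 5.13] lacks. Turing machines cannot approximate minimizers of (bp) to arbitrary prescribed accuracy on all inputs [BFK23]. The advantage of BSS machines claimed in [BFK25] thus holds for unmodified basis pursuit when both models are asked for approximations.

## 5 Deep Learning on BSS Machines

Theorems 4.8 and 4.9 turn questions about activation functions into questions about polynomial equations. Let $\mathcal E=\{\exp,\log,\sin,\arctan,\operatorname{erf}\}$. The following theorem is proved in Appendix B.

**Theorem 5.1.** *(a) Let $\mathcal G$ consist of $\mathcal E$ and finitely many gates with semialgebraic graphs. For all sufficiently large $n$, none of the maps $\Xi_{P,F_n,\mu}$ with admissible $\mu$ is $\mathcal G$-solvable. For $\mathcal G=\mathcal E$ this holds for all $n\ge7$.*

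*(b) There is a continuous function $\rho:\mathbb R\to\mathbb R$ such that $\mathcal G=\{\rho\}$ satisfies the conditions of Theorem 4.9.*

**Remark 5.2.** An $\mathcal E$-machine can evaluate any finite network with real weights and ReLU, sigmoid, tanh, softplus, GELU or softmax layers. It can also iterate such a network until a sign test on its output succeeds. By (a), no such method returns an exact minimizer for all measurements, already for the $8\times14$ matrix $F_7$. Part (b) shows that this obstruction does not extend to all continuous activation functions.

## 6 Discussion

Real and complex $\ell_1$ reconstruction make very different demands on exact hardware. With real data, at most one square root is needed, whatever the dimensions. With complex data, a solver for Fourier measurements in all dimensions is already a solver for every semialgebraic problem.

These results concern exact computation on all inputs. The instances in Lemma 4.7 have dense minimizers, so we make no claim about solvers restricted to measurements of very sparse signals. The running time of the reduction depends on the polynomial, through the bisection in Lemma 4.6. We also make no claim about noisy arithmetic.

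Two questions remain open here. The first is the exact exponential rate of the root degree in Theorem 4.12. The second is whether infinitely many semialgebraic gates with a bounded number of arguments can suffice. By Theorem 4.9, this asks whether roots of every degree can be computed from semialgebraic functions of boundedly many variables. That is a real version of the algebraic form of Hilbert's thirteenth problem; see [RS26] for recent bounds on the latter.

## Appendix A. Proof of Theorem 4.12

### A.1 Preliminaries from Galois Theory

All fields have characteristic zero. The following lemma is standard.

**Lemma A.1.** *Let $L/K$ be a Galois extension with group $G$, where $\mathrm{Alt}(V)\subseteq G\subseteq\mathrm{Sym}(V)$ and $V\ge5$. If $K'/K$ is purely transcendental, cyclic, or of degree less than $V$, then $\mathrm{Gal}(LK'/K')$ contains $\mathrm{Alt}(V)$.*

*Proof.* This group is the subgroup $H=\mathrm{Gal}(L/L\cap K')$ of $G$. In the first case $H=G$. In the second, $H$ is normal with abelian quotient, so it contains the perfect group $\mathrm{Alt}(V)$. In the third, $H\cap\mathrm{Alt}(V)$ has index less than $V$ in $\mathrm{Alt}(V)$. This simple group has order greater than $(V-1)!$, so it acts trivially on the cosets, and the index is one. ∎

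We also use two classical facts.

**(F1)** Let $L\subset\mathbb P^{2k}$ be a $k$-dimensional linear subspace whose Plücker coordinates are all nonzero. The closure $L^{-1}$ of its image under coordinatewise inversion is irreducible, of dimension $k$ and degree $\binom{2k}k$. This is the uniform matroid case of the degree formula in [PS06].

**(F2)** Let $X$ be an irreducible projective variety of dimension $k\ge1$ and degree $V$ over an algebraically closed field of characteristic zero. The generic linear subspace of codimension $k$ meets $X$ in $V$ points. Their Galois group over the function field of the Grassmannian is $\mathrm{Sym}(V)$. This is the uniform position theorem; see [Har79] and [ACGH85, Ch. III, §1]. Bertini's theorem reduces it to the case of curves.

### A.2 The Upper Bound

If a minimizer exists, Lemma 4.1 provides one with at most $2m$ nonzero entries. It therefore suffices to solve the problem restricted to each set $S$ of $\min\{N,2m\}$ columns and to keep the best result. There are $(2N/m)^{O(m)}$ such sets.

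For fixed $S$, introduce the real variables $\operatorname{Re}x_j$, $\operatorname{Im}x_j$, $\beta_j$ for $j\in S$, and $\gamma,\omega,v$. Impose

$$\beta_j^4=|x_j|^2,\qquad\gamma^4=\|A_Sx-y\|_2^2.$$

For (bp), add $\gamma^2+\omega^2=\varepsilon$ and $v=\sum_j\beta_j^2$. For (la), add $v=\lambda\sum_j\beta_j^2+\gamma^4$. For (sla), add $v=\lambda\sum_j\beta_j^2+\gamma^2$.

Summing the squares of these equations gives one equation $Q=0$ of degree $8$ in at most $6m+3$ variables. Minimizing $v$ on $\{Q=0\}$ is the restricted problem. Theorem 2.4(ii) solves it in $2^{O(m)}$ steps, and Theorem 2.4(iii) compares the optimal values. This gives the asserted representation.

By Theorem 2.4(iii), each of the at most $4m$ relevant real coordinates of $x$ can be compared with a given number in $2^{O(m)}$ steps. Comparison with zero gives the support. To approximate a coordinate, start with the interval $[-\delta/(4m),\delta/(4m)]$ and double it until it contains the coordinate. Then bisect down to length $\delta/(4m)$. This takes $O(\log(2+m\|x\|_2/\delta))$ comparisons and proves (a). ∎

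### A.3 The Lower Bound

By padding the data with zero rows and columns, we may assume $m=k+1$ and $N=2k+1$. Put $V=\binom{2k}k\ge6$ and $\mu=1/(k+1)$. Suppose a machine solves the problem and only ever calls root gates of degree less than $V$. Let $K_0\subset\mathbb C$ be the field generated by its constants and $i$.

*Choice of the operator.* For $C\in\mathbb C^{k\times(k+1)}$, let $A=(I_{k+1}\mid C^*)$. Then $u=A^*\zeta=(\zeta,C\zeta)$ for $\zeta=(\zeta_0,\dots,\zeta_k)$. Consider the real map

$$\Phi_C:\mathbb C^{k+1}\to\mathbb R^{2k+1},\qquad\Phi_C(\zeta)=(|u_j|^2)_j.$$

The gradients of its components are the vectors $2u_ja_j$.

Define $C_0$ by $(C_0\zeta)_j=(3\zeta_0+4i\zeta_j)/5$ for $1\le j\le k$. Then $\Phi_{C_0}(\mathbf 1)=\mathbf 1$. The first $k+1$ components force a vector in the kernel of the derivative at $\mathbf 1$ to be $i\phi$ with $\phi$ real. The remaining components give $12(\phi_0-\phi_j)/25=0$. So the kernel is one-dimensional, and the derivative is surjective.

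By the implicit function theorem, for every $C$ near $C_0$ there is a $\zeta$ such that all $|u_j|=1$ and the vectors $u_ja_j$ are linearly independent over $\mathbb R$. Since $K_0$ is countable, we can fix such a $C$ whose real and imaginary parts are algebraically independent over $K_0$. The entries of $C$ and $\bar C$ are then jointly algebraically independent over $K_0$.

*Choice of the measurements.* We have $\mu\|\zeta\|_2=(k+1)^{-1/2}<1$. With $\tau$ as in Lemma 4.5, consider

$$(\nu,\varphi)\longmapsto y=e^{i\varphi}\big(A(\nu\circ u)+\tau\zeta\big),\qquad\nu\in\mathbb R^{2k+1}_{>0},\ \varphi\in\mathbb R.$$

At $\varphi=0$, the partial derivatives in $\nu$ are the independent vectors $u_ja_j$. They are orthogonal to $i\zeta$ in the real inner product. The partial derivative in $\varphi$ is $iy$, and its inner product with $i\zeta$ is $\sum_j\nu_j+\tau\|\zeta\|_2^2>0$. Hence the map is a local diffeomorphism there, and its image contains a point $y\in\mathbb Q(i)^{k+1}$.

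Apply Lemma 4.5 to $e^{i\varphi}\zeta$. Since the $u_ja_j$ are independent, the unique minimizer for this $y$ is $x=e^{i\varphi}\nu\circ u$. In particular,

$$[u]=\big[(x_j/|x_j|)_j\big]\in\mathbb P^{2k}.\tag{A.1}$$

*The Galois group.* Let $L_C\subset\mathbb P^{2k}$ be the projectivized graph of $C$. Since $1/u_j=\overline{u_j}$, we have

$$[u]\in L_C\cap L_{\bar C}^{-1}.$$

Let $K_1$ be the algebraic closure of $K_0(\bar C)$ in $\mathbb C$, and let $K=K_1(C)$. By (F1), $L_{\bar C}^{-1}$ is an irreducible variety over $K_1$ of dimension $k$ and degree $V$. The entries of $C$ are affine coordinates on the Grassmannian, and they are algebraically independent over $K_1$. By (F2), the intersection consists of $V$ points with Galois group $\mathrm{Sym}(V)$ over $K$.

All inputs and constants of the machine lie in $K$. By assumption, the real and imaginary parts of its output $x$ lie in a field reached from $K$ by successive extensions of degree less than $V$. Adjoining the moduli $|x_j|$ adds steps of degree at most $2$. By (A.1), the point $[u]$ is rational over the resulting field. But by Lemma A.1, the Galois group over that field still contains $\mathrm{Alt}(V)$, which fixes none of the $V$ points. This contradiction proves (b). ∎

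## Appendix B. Proof of Theorem 5.1

*Part (a).* We adapt the classical argument on solvability by quadratures (see [Kho14]) to machines.

Let $g$ be a semialgebraic gate, and consider the finitely many polynomials $Q(X,Y)$ in a description of its graph. For each $a$ in its domain, $g(a)$ is a zero of some $Q(a,\cdot)\not\equiv0$. Otherwise all these polynomials would have constant sign on a vertical segment through $(a,g(a))$, and this segment would lie in the graph. Let $D$ bound their degrees in $Y$, over all semialgebraic gates of $\mathcal G$. Put $D=1$ if there are none.

By Theorem 4.8, it suffices to show that $\mathrm{root}_d$ is not $\mathcal G$-computable for $d>\max\{D,4\}$. Suppose it is. Then a $\mathcal G$-machine computes a real zero of $T^d+T-s$ for every $s>0$.

The polynomial $T^d+T$ has $d-1$ simple critical points $c$, with distinct critical values $(1-1/d)c$. For any polynomial with this property, subtracting an indeterminate $s$ gives Galois group $\mathrm{Sym}(d)$ over $\mathbb C(s)$ [Ser92, §4.4].

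There are countably many computation paths, so an uncountable set $Z$ of inputs follows the same path. Along it we maintain a complex disc $\Delta\supset Z$ and a field $K\supseteq\mathbb C(s)$ of meromorphic functions on $\Delta$, closed under differentiation. We require that every value computed so far agrees on $Z$ with an element of $K$. At each step we may pass to an uncountable subset of $Z$ and shrink $\Delta$ around a condensation point in $Z$. Initially $K=\mathbb C(s)$, and arithmetic operations do not change $K$.

At a semialgebraic gate, one polynomial $Q$ serves for uncountably many $s\in Z$. Substituting the arguments gives a nonzero polynomial over $K$ of degree at most $D$. Outside a countable set, its zeros are locally given by finitely many holomorphic branches. One branch agrees with the gate value on an uncountable set. Adjoining it extends $K$ by degree at most $D<d$ and preserves closure under differentiation.

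At a gate from $\mathcal E$, we adjoin in turn at most two functions $\theta$, each with $\theta'\in K$ or $\theta'/\theta\in K$. For $\sin f$ we adjoin $e^{if}$. For $\operatorname{erf}f$ we first adjoin $e^{-f^2}$. If $\theta$ is transcendental over $K$, the extension is purely transcendental. Suppose instead that $\theta$ is algebraic of degree $r$.

- If $\theta'\in K$, then $r\theta-\operatorname{Tr}\theta$ has derivative zero. It is constant, so $\theta\in K$.
- If $\theta'/\theta\in K$, then $\theta^r/\operatorname{Nm}\theta$ has derivative zero. So $\theta^r\in K$, and the extension is cyclic because $K$ contains all roots of unity.

By Lemma A.1, the Galois group of $T^d+T-s$ over the final field contains $\mathrm{Alt}(d)$. The polynomial therefore has no zero in that field. On the other hand, the output agrees on $Z$ with an element $f$ of the field, and $f^d+f=s$ by the identity theorem. This is a contradiction.

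*Part (b).* For each $d$, the function $p\mapsto t(p)$ of Lemma 4.6 is continuous on a small closed cube around $T$ in $\mathbb R[T]_{\le d}$. By Kolmogorov's theorem [Kol57], every continuous function on a compact cube is a finite superposition of additions and continuous univariate functions on compact intervals.

Taking all $d$ together gives countably many univariate functions. Translate their intervals so that any two are at distance at least one, and extend the resulting function continuously to $\rho:\mathbb R\to\mathbb R$. For each $d$, a $\{\rho\}$-machine with finitely many translation constants computes $t(p)$. By Lemma 4.6 it computes $\mathrm{root}_d$. This is condition (c) of Theorem 4.9. ∎
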